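# A short proof of the sandwich theorem for quasiconvex functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki and Kuroiwa proved that a real-valued evenly quasiaffine function can be inserted between proper functions $f\ge -g$ when $f$ and $g$ are quasiconvex with compact generators, in the sense of their class $\Xi(X)$, one of them is upper semicontinuous, and $0\notin\operatorname{co}\{x-y\mid f(x)+g(y)<0\}$. We give a short proof of this theorem under the same assumptions. It rests on one lemma about directions of recession and needs no case distinctions.

## 1. Introduction

The sandwich theorem of convex analysis places an affine function between a convex function and a concave minorant, provided that a qualification condition holds. It is one of the forms of Fenchel duality; see [1]. Suzuki and Kuroiwa [7, Theorem 1] found a quasiconvex counterpart, in which the inserted function is real-valued and evenly quasiaffine; see also their account [8]. We know of no proof other than theirs.

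The main difficulty is to keep the inserted function finite. In [7], this is done with three lemmas on generators and polar cones, a closedness property of cones, a division into cases, and a piecewise construction. We use a single observation instead: if a function in $\Xi(X)$ is unbounded below on a halfspace, then it tends to $-\infty$ along some recession direction of that halfspace, *from every starting point*. Starting in the domain of the other function gives a contradiction at once. The inserted function is then given by one formula.

We retain from [7] the initial separation and the two monotone envelopes. Such envelopes are standard in quasiconvex duality [3, 5]. Related ideas appear in [2], on separation by monotone functions of one variable, and in [4], on recession directions and unboundedness of convex functions.

Section 2 fixes the notation, and Section 3 contains the proof. Section 4 treats minimization over a convex set. Section 5 compares the two proofs and shows that compactness cannot be omitted.

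## 2. Preliminaries

Throughout, $X$ is a real locally convex Hausdorff space with continuous dual $X^*$. We write $\operatorname{co}$ for the convex hull and $\mathbb R_+v=\{\lambda v\mid\lambda\ge0\}$. The function $\delta_A$ equals $0$ on $A$ and $\infty$ elsewhere. A function $f:X\to[-\infty,\infty]$ is *proper* if it never equals $-\infty$ and $\operatorname{dom}f=\{x\mid f(x)<\infty\}$ is nonempty. We abbreviate upper semicontinuous to usc.

A function is *quasiconvex* if its sublevel sets are convex, and *quasiconcave* if its negative is quasiconvex. The *evenly convex* sets are the intersections of open halfspaces, including $\emptyset$ and $X$. A function $K$ is *evenly quasiaffine* if it is quasiconcave and $\{x\mid K(x)\le\beta\}$ is evenly convex for every $\beta\in\mathbb R$.

As in [7], $\Xi(X)$ denotes the class of functions
$$
f=\sup_{i\in I}k_i\circ w_i\qquad(I\neq\emptyset),
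$$
where each $k_i:\mathbb R\to\mathbb R$ is nondecreasing, each $w_i$ lies in $X^*$, and $\operatorname{co}\{w_i\mid i\in I\}$ is $w^*$-compact. These functions are quasiconvex and never equal $-\infty$.

The only results used without proof are the following two forms of the separation theorem [6, Theorems 3.4 and 3.10].

**(S1)** If $B\subset X$ is open and convex and $0\notin B$, then some $v\in X^*$ satisfies $\langle v,b\rangle<0$ for all $b\in B$. (This is vacuous for $B=\emptyset$.)

**(S2)** If $W,C\subset X^*$ are disjoint nonempty convex sets, $W$ is $w^*$-compact and $C$ is $w^*$-closed, then some $d\in X$ satisfies $\max_{w\in W}\langle w,d\rangle<\inf_{u\in C}\langle u,d\rangle$.

We also need the easy half of Penot and Volle's description of evenly quasiaffine functions [5].

**Proposition 1.** *Let $v\in X^*$ and $K:X\to\mathbb R$. If $K(x)\le K(z)$ whenever $\langle v,x\rangle\le\langle v,z\rangle$, then $K$ is evenly quasiaffine.*

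*Proof.* The function $K$ is monotone on every segment, hence quasiconcave. Moreover,
$$
\{x\mid K(x)\le\beta\}=\bigcap_{z:\,K(z)>\beta}\{x\mid\langle v,x\rangle<\langle v,z\rangle\}.\qquad\square
$$

## 3. Sandwich theorem

We begin with the lemma on recession directions.

**Lemma 1.** *Let $f\in\Xi(X)$, $v\in X^*$ and $x\in X$. Suppose that $f$ is unbounded below on $\{z\mid\langle v,z\rangle\ge\langle v,x\rangle\}$. Then there is $d\in X$ with $\langle v,d\rangle\ge0$ such that*
$$
\lim_{s\to\infty}f(y+sd)=-\infty\quad\text{for every }y\in X.
$$

*Proof.* Write $f=\sup_{i\in I}k_i\circ w_i$ as in the definition of $\Xi(X)$, and put $W=\operatorname{co}\{w_i\mid i\in I\}$. Any $w\in W$ is a convex combination of the $w_i$ with $i$ in some finite set $F$. By assumption, there is $z$ with
$$
\langle v,z-x\rangle\ge0\quad\text{and}\quad f(z)<\min_{i\in F}k_i(\langle w_i,x\rangle).
$$
Since the $k_i$ are nondecreasing, $\langle w_i,z-x\rangle<0$ for all $i\in F$. Hence $\langle w,z-x\rangle<0$, and so $w\notin\mathbb R_+v$.

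Thus $W$ misses the $w^*$-closed set $\mathbb R_+v$, and (S2) gives $d\in X$ with
$$
\max_{w\in W}\langle w,d\rangle<\inf_{\lambda\ge0}\lambda\langle v,d\rangle .
$$
The infimum cannot be $-\infty$, so $\langle v,d\rangle\ge0$ and the infimum is $0$.

Now let $y,z\in X$ be arbitrary. For $i\in I$ and $s\ge0$,
$$
\langle w_i,y+sd-z\rangle\le\max_{w\in W}\langle w,y-z\rangle+s\max_{w\in W}\langle w,d\rangle .
$$
The right-hand side is independent of $i$ and negative for all large $s$. Therefore $f(y+sd)\le f(z)$ for all large $s$. Since $\inf_{z\in X}f(z)=-\infty$, the assertion follows. $\square$

**Theorem 1** (Suzuki and Kuroiwa [7]). *Let $f,g\in\Xi(X)$ be proper functions with $f\ge-g$, at least one of which is usc. Suppose that*
$$
0\notin B=\operatorname{co}\{x-y\mid f(x)+g(y)<0\}.
$$
*Then $f\ge K\ge-g$ for some real-valued evenly quasiaffine function $K$.*

*Proof.* By the symmetry $(f,g,K)\mapsto(g,f,-K)$ of the construction below, it does not matter which function is usc. Indeed, $\{x-y\mid f(x)+g(y)<0\}$ is a union of translates of strict sublevel sets of $f$, and also a union of translates of the negatives of strict sublevel sets of $g$. It is therefore open, and so is its convex hull $B$. Choose $v$ by (S1). Then
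$$
\langle v,z\rangle\ge\langle v,y\rangle\quad\Longrightarrow\quad f(z)\ge-g(y).\tag{1}
$$
Define
$$
\varphi(x)=\inf\{f(z)\mid\langle v,z\rangle\ge\langle v,x\rangle\},\qquad
\psi(x)=\sup\{-g(y)\mid\langle v,y\rangle\le\langle v,x\rangle\}.
$$
Both are nondecreasing functions of $\langle v,x\rangle$, and (1) gives $f\ge\varphi\ge\psi\ge-g$.

Suppose that $\varphi(x)=-\infty$ for some $x$. Take $d$ from Lemma 1 and any $y\in\operatorname{dom}g$. Then $f(y+sd)\to-\infty$, whereas (1) gives $f(y+sd)\ge-g(y)>-\infty$ for all $s\ge0$. This contradiction shows that $\varphi>-\infty$ everywhere. Condition (1) is unchanged when $(f,g,v)$ is replaced by $(g,f,-v)$, so the same argument shows that $\psi<\infty$ everywhere.

Consequently,
$$
K=\max\{\psi,\ \min\{\varphi,0\}\}
$$
is real-valued and satisfies $f\ge\varphi\ge K\ge\psi\ge-g$. It is a nondecreasing function of $\langle v,x\rangle$, so it is evenly quasiaffine by Proposition 1. $\square$

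## 4. Applications

The assumption $g\in\Xi(X)$ served only to show that $\psi<\infty$. This is automatic when $g$ is bounded below, so the proof also applies to any proper $g$ that is bounded below and satisfies the remaining assumptions. We thus recover [7, Theorem 2] without having to decide whether an indicator function belongs to $\Xi(X)$. The constraint set need not be closed.

**Theorem 2.** *Let $A\subset X$ be nonempty and convex, let $f\in\Xi(X)$ be usc, and suppose that $\alpha=\inf_A f$ is finite. Then there is a real-valued evenly quasiaffine function $K$ such that*
$$
f\ge K\ge\alpha-\delta_A,\qquad\inf_A K=\alpha,\qquad\inf_X(f-K)=0.
$$

*Proof.* Put $g=\delta_A-\alpha$. Both $f$ and $g$ are proper, $g$ is bounded below, and $f\ge-g$. The set
$$
\{x-y\mid f(x)+g(y)<0\}=\{x\mid f(x)<\alpha\}-A
$$
is convex and does not contain $0$. The proof of Theorem 1 therefore gives $K$ with $f\ge K\ge\alpha-\delta_A$. On $A$ we have $\alpha\le K\le f$, and hence $0\le f-K\le f-\alpha$. Taking infima proves both equalities. $\square$

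## 5. Discussion

We compare Section 3 with the original argument. Both proofs use separation first in $X$ and then in $X^*$, and our $\varphi$ and $\psi$ are the functions $K_{(f,v)}$ and $-K_{(g,-v)}$ of [7].

To prove that $\varphi>-\infty$, the original argument first sets aside the case $B=\emptyset$. It then shows that the polar cone of $B$ lies in the $w^*$-closure of the cone generated by $W$ [7, Lemma 4]. If $0\notin W$, that cone is $w^*$-closed, and [7, Lemma 2] gives a lower bound. If $0\in W$, a separate bound is used [7, Lemma 1]. Finally, $K$ is assembled from two pieces on either side of a hyperplane through a point where $\varphi$ is finite.

Lemma 1 uses two elementary ideas from those lemmas: testing finitely many generators, and moving in a direction along which no generator increases. The difference is that we separate the compact set $W$ from the ray $\mathbb R_+v$, whereas [7] separates the point $v$ from the closed cone generated by $W$. Our choice makes all the $w_i$ decrease at a uniform rate along $d$. The polar inclusion, the closedness of the cone and both case distinctions then become unnecessary. Taking the median of $\psi$, $0$ and $\varphi$ removes the piecewise construction.

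Compactness enters only through Lemma 1. The following example shows that it cannot be dropped from Theorem 1, even for one of the two functions.

**Example 1.** On $X=\mathbb R^2$, let
$$
f(a,b)=\sup_{t>0}\min\Bigl\{0,\frac{ta+b/t}{2}\Bigr\}=
\begin{cases}-\sqrt{ab}&a<0,\ b<0,\\0&\text{otherwise,}\end{cases}
$$
and
$$
g(a,b)=\sup_{n\in\mathbb N}n\max\{-a,0\}=
\begin{cases}0&a\ge0,\\\infty&a<0.\end{cases}
$$
Then $f$ is continuous, $g\in\Xi(X)$, $f\ge-g$, and $B=\{(a,b)\mid a<0\}$ does not contain $0$. The displayed representation of $f$ meets every requirement in the definition of $\Xi(X)$ except compactness.

Suppose that a real-valued quasiconcave function $K$ satisfies $f\ge K\ge-g$. Since $(-1,-n)$ is the midpoint of $(-2,0)$ and $(0,-2n)$,
$$
-\sqrt n\ge K(-1,-n)\ge\min\{K(-2,0),K(0,-2n)\}\ge\min\{K(-2,0),0\}
$$
for every $n\ge1$, which is impossible.
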